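# An energy balance proof of the optimal force for a two piece worm with asymmetric dry friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of Hyun and Verriest's optimal control result for a worm made of two equal masses. As in their work, the gait has a fixed period, a half-period symmetry and a fixed order of sliding modes. The force magnitude lies between the backward friction and an upper limit, and the excursion of the body is prescribed. An energy balance turns the work into an area under the velocity graph, and a pointwise inequality then gives the low–high–low optimal force, provided that force is compatible with the excursion. We determine exactly when it is compatible and what is optimal otherwise. Within the same class of gaits, with sticking allowed, we also optimize over the initial state.

## I. Introduction

A crawling animal can advance by changing its length periodically, because its skin resists backward sliding more than forward sliding. The smallest model of this mechanism consists of two blocks on a line joined by an actuator. Its mechanics is treated in the book of Zimmermann, Zeidis and Behn [2].

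Chernousko optimized the average velocity [3] and the energy per unit distance [4] over piecewise constant forces. Hyun and Verriest [1] admitted bounded piecewise continuous forces and prescribed the excursion of the body. Their main result is that the power per unit distance is least when the actuator applies its largest force around the instants of extreme length, and its smallest force during the rest of the time that both blocks move forward. Theirs is the only earlier derivation that we know. It expands the excursion and the work mode by mode and applies Pontryagin's principle to two Hamiltonians. The instant of least length is then treated by a computation that is not displayed.

Here the expansions are replaced by the identity (9) and Pontryagin's principle by the inequality (10). The optimality obtained is global in the class of gaits of [1], and the omitted computation becomes one derivative. Two statements of [1] need qualification. Its force cannot meet every attainable excursion, and the mode duration that it proposes for the greatest velocity is not admissible. We prove corrected forms of both.

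The tools are classical. Energy balance underlies the known fact that motions without backward sliding minimize the friction loss per unit path; see Bolotnik, Gubko and Figurina [5] and the efficiency bound of Alben [6]. Inequality (10) is an elementary case of the bathtub principle [7]. No result of these works, or of [1], is assumed in the proofs.

We first describe the model. Next we state and solve the two optimization problems of [1]. We end with a numerical example.

## II. Modeling

### A. Configuration space and friction model

The tail and the head have unit mass and positions $x_1$ and $x_2$. They obey
$$\ddot x_1=-f+f_1,\qquad \ddot x_2=f+f_2,$$
where $f$ is the actuator force. The friction $f_i$ equals $-a$ when $\dot x_i>0$ and $b$ when $\dot x_i<0$. The actuator limit is $c$, and $0<a<b<c$. In [1] these constants are called $f_{fw},f_{bw},f_u$. We write
$$\alpha=\frac{a+b}{2},\qquad \beta=\frac{b-a}{2},\qquad \rho=\frac ab,$$
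$$d=x_2-x_1,\qquad u=\frac{\dot x_2+\dot x_1}{2},\qquad v=\frac{\dot x_2-\dot x_1}{2}.$$

### B. Periodic actuator force

Fix the period $T$. A *gait* is a motion with the following two properties, which are the design assumptions of [1].

First, on $[0,T/2]$ the force $f=F$ is piecewise continuous with $b\le F\le c$, and the motion passes through the three cases of Table I. The transitions occur at $t_2=T_1$, where $\dot x_2=0$, and at $t_3=T_1+T_2$, where $\dot x_1=0$.

**Table I.** The modes of the first half period.

| Case | Duration | $\dot x_1$ | $\dot x_2$ | $\dot u$ | $\dot v$ |
|---|---|---|---|---|---|
| 1 | $T_1$ | $>0$ | $<0$ | $\beta$ | $F+\alpha$ |
| 2 | $T_2$ | $>0$ | $>0$ | $-a$ | $F$ |
| 3 | $T_3$ | $\le0$ | $>0$ | $\beta$ | $F-\alpha$ |

We allow $T_1=0$. We also allow the tail to stick in Case 3 while $F=b$, held by the friction $b$.

Second, a shift of time by $T/2$ changes the signs of $f$ and $v$ and preserves $u$.

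Since $u(T/2)=u(0)$, we have $\beta(T_1+T_3)=aT_2$. Therefore
$$T_2=\frac{\beta T}{2\alpha},\qquad S:=T_1+T_3=\frac{aT}{2\alpha}=\frac{\rho T}{1+\rho}.\tag{1}$$
Let $(u_1,v_1)=(u(0),v(0))$ and put
$$p=u_1+\beta T_1,\qquad q=p-aT_2,\qquad w=-(u_1+v_1).$$
Then $u(t_2)=p$ and $u(t_3)=q$, and the transition conditions read $v(t_2)=-p$ and $v(t_3)=q$. Hence
$$p+q=\int_{t_2}^{t_3}F\,dt\ge bT_2>aT_2=p-q,$$
so $p>q>0$.

By Table I, $v$ increases strictly on $[0,T/2]$. Its only zero there is at a time $t_2+m$ inside Case 2, when the worm is shortest. The number $m$ is the $T_{min}$ of [1]. We put $n=T_2-m$.

### C. Physical constraints

Besides $b\le F\le c$, we require the excursion $E=\max d-\min d$ to equal a given number $L$. Forces that differ at finitely many times are identified.

## III. Optimization

### A. Performance index

Following [1], we set
$$V=\frac1T\int_0^T u\,dt,\qquad W=\int_0^T fv\,dt=2\int_0^{T/2}Fv\,dt,\qquad P_u=\frac{W}{T^2V}.$$
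Thus $V$ is the average velocity and $P_u$ is the average power per unit distance. The mechanical work is $2W$, and this factor does not affect the optimizers.

### B. Optimal control problem

In the first problem, $T_1$ and the initial velocities $(u_1,v_1)$ are given. In the second they are free. The answers use the quantities
$$R(\ell,J)=\frac{(c\ell-J)(J-b\ell)}{2(c-b)},$$
$$A_\pm=\frac{pm+qn}{2}\pm\big[R(m,p)+R(n,q)\big],\tag{2}$$
$$B_\pm=\Big(V+\frac w2\Big)S\pm\big[R(T_1,w-bT_1)+R(T_3,w+bT_3)\big].\tag{3}$$

**Theorem 1.** *Fix $T,T_1,u_1,v_1$ and $m$, and consider the gaits with these data.*

**(i)** *Such gaits exist if and only if*
$$2bT_1\le w\le\min\{(c+b)T_1,\ (c-b)T_3\},\tag{4}$$
$$bm\le p\le cm,\qquad bn\le q\le cn.\tag{5}$$
*All of them have the average velocity*
$$V=\frac{p+q}{2}=u_1+\beta T_1-\frac{a\beta T}{4\alpha}.\tag{6}$$
*Assume (4) and (5) from now on.*

**(ii)** *Let $\tau_1=(cm-p)/(c-b)$ and $\tau_2=(q-bn)/(c-b)$, and define on Case 2*
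$$F^*(t_2+s)=\begin{cases}b,&0\le s<\tau_1,\\ c,&\tau_1\le s<m+\tau_2,\\ b,&m+\tau_2\le s\le T_2.\end{cases}\tag{7}$$
*Suppose that some gait with $E=L$ uses $F^*$. Then a gait with $E=L$ minimizes $P_u$ if and only if it uses $F^*$, whatever its force in Cases 1 and 3.*

**(iii)** *The constraint $E=L$ can be met if and only if $A_-+B_-\le L/2\le A_++B_+$. In that case*
$$\min P_u=\frac{2\alpha}{T^2V}\max\Big\{\frac L2-A_+,\ B_-\Big\}.\tag{8}$$
*The hypothesis of (ii) holds exactly when $A_++B_-\le L/2\le A_++B_+$. For smaller attainable $L$, the minimizers are the gaits with $E=L$ that use $c$ then $b$ in Case 1, and $b$ then $c$ in Case 3.*

**(iv)** *Now let $m$ vary subject to (5). Then $A_+$ is a strictly concave quadratic in $m$, maximized at the admissible value $m^*$ nearest to $T(1-\rho)/4$. If $E=L$ can be met for some $m$, the least $P_u$ is (8) evaluated at $m^*$. If the hypothesis of (ii) holds at $m^*$, the minimizers are exactly the gaits with $E=L$, $m=m^*$ and force $F^*$ in Case 2.*

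Part (ii) is the main result of [1], whose equation (28) is our (7). Its hypothesis is used tacitly there, when the forces in Cases 1 and 3 are chosen to meet the excursion constraint.

### C. Solution to the first problem

Steps 1–3 prove (i) and (ii). Steps 4 and 5 prove (iii) and (iv).

**STEP 1: Four independent intervals.** Cut $[0,T/2]$ at $t_2$, $t_2+m$ and $t_3$. At the five endpoints $v$ takes the values $v_1,-p,0,q,-v_1$. By Table I, this prescribes the impulse $J=\int F\,dt$ on each piece:

| Length $\ell$ | $T_1$ | $m$ | $n$ | $T_3$ |
|---|---|---|---|---|
| Impulse $J$ | $w-bT_1$ | $p$ | $q$ | $w+bT_3$ |

Conversely, take any $F$ with values in $[b,c]$ and these impulses, and define $u,v$ by Table I. Then $\dot x_2=u+v$ increases strictly and vanishes at $t_2$. Also $\dot x_1=u-v$ decreases strictly up to $t_3$, vanishes there, and does not increase afterwards. So the signs in Table I hold. Since $(u,v)(T/2)=(u_1,-v_1)$, the motion extends to a gait.

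The force can therefore be chosen independently on the four pieces. A choice exists exactly when $b\ell\le J\le c\ell$ on each piece, and these inequalities are (4) and (5). Finally, $u$ falls at a constant rate from $p$ to $q$ and rises at a constant rate back to $p$. Its mean is thus $(p+q)/2$, which proves (i).

**STEP 2: Energy balance.** Let $A$ be the integral of $|v|$ over Case 2, and $B$ its integral over Cases 1 and 3. Because $\dot d=2v$, the length increases for half a period after $t_2+m$ and decreases for the other half. Hence $E=2\int_0^{T/2}|v|\,dt=2(A+B)$.

By Table I, $Fv=v\dot v$ in Case 2, and $Fv=v\dot v+\alpha|v|$ in Cases 1 and 3. The term $v\dot v$ integrates to zero because $v(T/2)^2=v(0)^2$. Therefore
$$\boxed{\,W=2\alpha B=\alpha\,(E-2A)\,}\tag{9}$$
With $E=L$ and $V$ fixed, minimizing $P_u$ is the same as maximizing $A$.

**STEP 3: Pointwise comparison.** Shift one of the four pieces to $[0,\ell]$ and let $H(t)=\int_0^tF$, so that $H(\ell)=J$. Integrating $b\le F\le c$ from each end gives
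$$\max\{bt,\ J-c(\ell-t)\}\le H(t)\le\min\{ct,\ J-b(\ell-t)\}.\tag{10}$$
The lower bound is the $H$ of the force "$b$ then $c$", switching at $(c\ell-J)/(c-b)$. The upper bound is the $H$ of "$c$ then $b$", switching at $(J-b\ell)/(c-b)$. Since $H$ is continuous, these two forces are the unique minimizer and the unique maximizer of $\int H$.

On the second piece $|v|=p-H$, and on the third $|v|=H$. So $A$ is largest exactly for "$b$ then $c$" followed by "$c$ then $b$". This force is $F^*$, and (9) proves (ii).

**STEP 4: The attainable excursions.** The two bounds in (10) enclose a parallelogram of area $2R(\ell,J)$. Its diagonal is the graph of $H$ for constant force. On each piece, $|v|$ is a fixed function plus or minus $H$. Taking convex combinations of forces, we see that $\int|v|$ fills the interval of radius $R(\ell,J)$ about its value for constant force.

For constant forces $v$ is affine on each piece, so $A=(pm+qn)/2$. In Cases 1 and 3, $|v|$ is $u$ plus the backward speed of the retreating block. There $u$ integrates to $VS$. For constant forces the backward speed runs linearly between $w$ and $0$, and so contributes $wS/2$.

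Thus $(A,B)$ fills the rectangle $[A_-,A_+]\times[B_-,B_+]$. The line $A+B=L/2$ meets this rectangle under the condition stated in (iii), and the least $B$ on the intersection is $\max\{L/2-A_+,B_-\}$. With (9) this gives (8).

The line meets the side $A=A_+$ exactly when $B_-\le L/2-A_+\le B_+$. For smaller attainable $L$ the optimum has $B=B_-$. Since $H$ enters $|v|$ with a minus sign in Case 1 and a plus sign in Case 3, Step 3 identifies the forces there. This proves (iii).

**STEP 5: The instant of least length.** Differentiate (2), using $n=T_2-m$ and $p-q=aT_2$:
$$\frac{dA_+}{dm}=\frac{c\,[\,aT_2-b(m-n)\,]}{c-b}=\frac{2bc}{c-b}\Big(\frac{T(1-\rho)}{4}-m\Big).$$
Condition (5) confines $m$ to the interval
$$\max\{p/c,\ T_2-q/b\}\le m\le\min\{p/b,\ T_2-q/c\},\tag{11}$$
so $m^*$ is the unique maximizer of $A_+$.

As $m$ runs through (11), the intervals $[A_-,A_+]$ vary continuously. Their union is therefore an interval with right endpoint $A_+(m^*)$, and this endpoint is reached only by $m^*$ and $F^*$. The numbers $V$ and $B_\pm$ do not depend on $m$. The rectangle argument of Step 4 now proves (iv). ∎

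### D. Solution to the second problem

By (6), $V$ increases with $T_1$ when $u_1$ is fixed, as observed in [1]. However, (4) forces $T_1\le S(c-b)/(c+b)$, so the value $T_1=S$ proposed there is never admissible. For any prescribed family of initial velocities, Theorem 1(iv) reduces the power problem to minimizing the explicit expression (8) over the data. When the initial velocities are free, both indices can be optimized completely.

The interval (11) is nonempty exactly when $bT_2/2\le V\le V_c:=cT_2/2$. For such $V$ we have $p=V+aT_2/2$ and $q=V-aT_2/2$. Define
$$N_-(V)=VS+\min_m A_-,\qquad A_c=\frac{(c^2+a^2)T_2^2}{4c},\qquad N_c=V_cS+A_c,$$
where the minimum is over (11). The function $N_-$ is continuous, because $A_-$ and the endpoints of (11) are. At $V=V_c$ the force in Case 2 must be $c$ throughout. Then $A=(p^2+q^2)/(2c)=A_c$, so $N_-(V_c)=N_c$.

**Theorem 2.** *Fix $T$ and $L$, and suppose that some gait has $E=L$. Among all gaits with $E=L$, there is one that both maximizes $V$ and minimizes $P_u$.*

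**(i)** *If $L/2\le N_c$, the greatest velocity is the largest $V\in[bT_2/2,V_c]$ with $N_-(V)\le L/2$, and the least $P_u$ is $a/T$.*

**(ii)** *If $L/2>N_c$, the greatest velocity is $V_c$, and the least $P_u$ is $a/T+\alpha(L-2N_c)/(T^2V_c)$.*

*Proof.* Put $D=B-VS$. By Step 4, $D\ge0$ is the distance that each block slides backward in one period. From (1) and (9),
$$P_u=\frac aT+\frac{2\alpha D}{T^2V},\qquad \frac E2=A+VS+D.\tag{12}$$
Use $(T_1,w)$ and $(V,m)$ as parameters. They are constrained separately, by (4) and by (5). By (3), the attainable values of $D$ do not depend on $(V,m)$. They form an interval, because (4) defines a convex set on which $B_\pm-VS$ are continuous. This interval starts at $0$, which is attained at $T_1=w=0$.

(i) Every gait with $E=L$ has $N_-(V)\le L/2$ and $P_u\ge a/T$, by (12). At the largest $V$ with $N_-(V)\le L/2$ equality holds, by continuity and because $N_-(V_c)\ge L/2$. Take this $V$, the least possible $A$, and $D=0$. The resulting gait has $E=L$ and attains both bounds.

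(ii) For any gait let $\delta=V_c-V\ge0$. In Case 2 we have $|v|\le p$, $F=\dot v$ and $\int(c-F)\,dt=2\delta$. Also $cA_c=\frac12[(p+\delta)^2+(q+\delta)^2]$. Hence
$$cA=\int_{t_2}^{t_3}|v|\big[F+(c-F)\big]dt\le\frac{p^2+q^2}{2}+2p\delta\le cA_c+(p-q)\delta.$$
Since $p-q=\beta S\le cS$, this gives $A+VS\le N_c$.

Every gait with $E=L$ therefore has $D\ge L/2-N_c>0$. One such gait exists, so $L/2-N_c$ lies in the interval of attainable $D$. Combine this value of $D$ with $V=V_c$. The resulting gait has $E=L$, the greatest $V$ and the least $D$. By (12) it also has the least $P_u$. ∎

## IV. Numerical example

Take $T=10$, $a=0.1$, $b=1$ and $c=5$, so that $T_2=45/11$ and $S=10/11$. The initial data selected in the simulation of [1] correspond to $p=171/44$, $T_1=40/121$ and $w=4T_1$.

Theorem 1 gives $V=81/22$, $m^*=9/4$, $\tau_1=81/44$ and $\tau_2=9/22$. The point $m^*$ lies at the fraction $0.5625$ of the interval (11), close to the value $0.563214$ found numerically in [1].

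At $m=m^*$ we obtain
$$A_-\approx4.895,\qquad A_+\approx10.251,\qquad B_-\approx3.730,\qquad B_+\approx4.167.$$
So the attainable excursions run from about $17.25$ to $28.83$, while $F^*$ is compatible only with those from about $27.96$ to $28.83$. For $L=25$, gaits with these data exist but none of them uses $F^*$. The hypothesis of Theorem 1(ii) therefore cannot be dropped. The value $L=32.261$ printed in [1] is above the attainable range, so we compare only $m^*$, which does not depend on $L$.

## V. Conclusion

For the symmetric gaits considered here, the work at a fixed excursion decreases as the area under $|v|$ in Case 2 increases. That area is largest when $v$ crosses zero as quickly as the actuator permits. This accounts for the burst of maximal force around the extreme lengths, and for the freedom that remains in Cases 1 and 3.

## VI. Discussion

Steps 2 and 3 use neither sticking nor the value $T_1=0$, so Theorem 1(ii) also holds if these are forbidden. The closed ranges in Theorem 1(i), (iii) and (iv), and the attainment of the optima in Theorem 2, do use our convention. The excluded parameter values are trivial: if $b=c$ there is only one force, and if $a=b$ then $T_2=0$ and $V=0$.

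Three printed formulas in [1] differ from those derived above:

- Its equation (7) has $(1+\rho)/(1-\rho)$ where our (1) gives the reciprocal.
- The last interval in its equation (28) should begin at $t_2+T_{min}+\tau_2$.
- By our (4), the constant $K$ in its equation (30) should be $\min\{1+\eta,(\eta-1)T_3/T_1\}$, where $\eta=c/b$.

We make no claim about gaits with unequal masses, without the half-period symmetry, or with $|f|<b$.
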